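# A Short Proof of the Uniform Oracle Rate in Longitudinal Quantile Regression with High Dimensional Compositional Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Zheng, Zhang, Lai and Peng (2023) showed that a weighted Lasso estimator for longitudinal log-contrast quantile regression converges at the rate $\sqrt{d\log n/n}$, uniformly over quantile levels. Here $n$ is the number of subjects and $d$ is the size of the true model. Their proof uses chaining, a contraction inequality and Karush–Kuhn–Tucker conditions. We give a self-contained proof that needs none of these: an elementary exponential inequality bounds the loss at finitely many points, and a convexity argument then locates every minimizer.

We assume noninformative observation times, conditional densities bounded above and below near the quantiles of interest, bounded population and sample second moments of the covariates, eigenvalue and third moment bounds on the true model, and $d^3=o(n)$. The penalty must be small enough on relevant covariates and large enough on irrelevant ones. For normalized covariates, the growth, correlation and tuning hypotheses of Ma et al. imply our requirements on $d$ and on the penalty. The same argument shows that, with probability tending to one, all irrelevant coefficients are estimated as exactly zero.

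**Key words and phrases:** Compositional covariates; Convexity; Longitudinal data; Oracle rate; Quantile regression

## 1. Introduction

A composition records the shares of a whole, such as the relative abundances of bacterial genera in a specimen. Because the shares add up to one, they usually enter a regression through log-contrasts, that is, linear combinations of their logarithms whose coefficients sum to zero (Aitchison and Bacon-Shone, 1984). Lin et al. (2014) combined this constraint with the Lasso to handle compositions with many parts.

For quantile regression in high dimensions, Belloni and Chernozhukov (2011) obtained error bounds for the $L_1$-penalized estimator that hold uniformly over quantile levels and involve the logarithm of the number of covariates. Fan et al. (2014) showed, at a single level, that suitable weights replace this factor by $\log n$. Zheng et al. (2015) made the improvement uniform over a continuum of levels by a chaining argument.

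Ma et al. (2023) extended the last result to repeated measurements and compositional covariates; see Du et al. (2026) for recent work on computation. Their main theorem, Theorem 1, gives the uniform rate $\sqrt{d\log n/n}$. As its authors describe it, the proof rests on chaining, the contraction inequality, empirical process theory, and a Karush–Kuhn–Tucker (KKT) condition developed for the zero-sum constraint.

In this work, we derive the rate from two bounds on the values of the loss.

1. Near the truth and within the true model, the increase in the loss lies between two quadratics, up to an error of order $d\log n/n$.
2. A step of suitable length from the truth along any single log-ratio raises the loss by at most a multiple of the squared length.

Each comes from a union bound over a finite set. By convexity, the two together limit how fast the loss can fall when irrelevant covariates are added at *any* nearby point of the true model. The penalty rises faster than that, so these covariates are never used. We therefore need no score process, oracle estimator or Lagrange multiplier.

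Several ingredients are borrowed. Localizing a minimizer by convexity is classical (for example, Pollard, 1991; van de Geer, 2008), as is the fact that bounds on a convex function give bounds on its slopes (Rockafellar, 1970, Section 10). Proving sparsity by comparing a coefficient vector with one whose irrelevant entries are removed appears in Fan and Li (2001) and, for high-dimensional quantile regression, in Lee et al. (2018). The exponential inequality is an uncentered form of one by Bercu and Touati (2008). The bound on the expected loss follows Knight (1998) and Belloni and Chernozhukov (2011). Our contribution is to observe that the slope inequality (S.5) below can replace the whole KKT analysis, and that the remaining estimates are then elementary.

The result holds under the density and moment conditions (A1)–(A3) of Section 3, with $d^3=o(n)$ and the penalty conditions (3.1)–(3.2). The regularity conditions (C1)–(C5) of Ma et al. appear only in their supplementary file, which we were unable to consult. We therefore compare (A1)–(A3) with the conditions of Zheng et al. (2015), on which their analysis builds, and with condition (C5+) in their main text. All the other hypotheses of their Theorem 1 are retained in our Corollary 1.

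Section 2 recalls the model and the estimator. Section 3 states the results, and Section 4 discusses the hypotheses. Complete proofs are in the Supplementary Material that follows.

## 2. Methodology

### 2.1 The longitudinal log-contrast model

There are $n$ independent and identically distributed subjects, whose common law may depend on $n$. Subject $i$ is observed at $m_i\ge1$ times, with counting process $N_i(t)$, so that $\int\cdot\,dN_i(t)$ is a sum over these times. At time $t$ we record a response $Y_i(t)$ and covariates $\mathbf V_i(t)=(\mathbf X_i(t)^\top,\mathbf Z_i(t)^\top)^\top$. The vector $\mathbf X_i(t)\in\mathbb R^r$ has first component 1, and $\mathbf Z_i(t)\in\mathbb R^p$ holds the logarithms of the parts of a composition. Observations on the same subject may be arbitrarily dependent.

Let
$$
\Theta=\Big\{\boldsymbol\gamma=(\boldsymbol\alpha^\top,\boldsymbol\beta^\top)^\top\in\mathbb R^{r+p}:\ \sum_{j=1}^p\beta_j=0\Big\}.
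$$
For a set $\Delta\subset(0,1)$ of quantile levels, the model for the conditional quantiles is
$$
Q_{Y_i(t)}\{\tau\mid\mathbf V_i(t)\}=\mathbf V_i(t)^\top\boldsymbol\gamma_0(\tau),\qquad \boldsymbol\gamma_0(\tau)\in\Theta,\quad\tau\in\Delta. \tag{2.1}
$$
The relevant parts are listed first, so that $\beta_{0j}(\tau)=0$ for all $j>s$ and $\tau\in\Delta$.

Adding the same scalar to all components of $\mathbf Z_i(t)$ does not change $\mathbf V_i(t)^\top\boldsymbol\gamma$ for $\boldsymbol\gamma\in\Theta$. We accordingly allow $\mathbf Z_i(t)$ to be any random vector for which (2.1) holds, for instance the centered logarithms.

### 2.2 The penalized estimator

Let $\rho_\tau(x)=x\{\tau-I(x\le0)\}$ and
$$
Q(\boldsymbol\gamma;\tau)=\frac1n\sum_{i=1}^n\int\rho_\tau\{Y_i(t)-\mathbf V_i(t)^\top\boldsymbol\gamma\}\,dN_i(t).
$$
The estimator is any solution
$$
\hat{\boldsymbol\gamma}(\tau)\in\operatorname*{argmin}_{\boldsymbol\gamma\in\Theta}\Big\{Q(\boldsymbol\gamma;\tau)+\frac\lambda n\sum_{j=1}^p\omega_j(\tau)|\beta_j|\Big\}. \tag{2.2}
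$$
The tuning parameter $\lambda>0$ and the weights $\omega_j(\tau)\ge0$ may depend on the data in any way. An infinite weight forces its coefficient to be zero.

Display (2.3) of Ma et al. (2023) has $\lambda$ in place of $\lambda/n$. Their rate conditions, and the bias term in their Theorem 2, correspond to the scaling in (2.2), which is also that of Zheng et al. (2015).

## 3. Theoretical Results

Write $\mathbf e_j$ for the $j$th unit vector of $\mathbb R^{r+p}$ and $\|\cdot\|$ for the Euclidean norm. Put
$$
d=r+s,\qquad L=\log\max\{n,r+p\},\qquad a_n=\sqrt{\frac{d\log n}{n}},\qquad b_n=\sqrt{\frac{L+d\log n}{n}}.
$$
The true model is the subspace $\mathcal R=\{\mathbf u\in\Theta:u_j=0\text{ for all }j>d\}$. It has dimension $r+s-1$ when $s\ge1$, and we read the set $R_{r+s-1}$ in Theorem 1 of Ma et al. as this subspace. Define
$$
\mathbf A_i=m_i\int\mathbf V_i(t)\mathbf V_i(t)^\top dN_i(t),\qquad \mathbf B=\frac1n\sum_{i=1}^n(\mathbf A_i+E\mathbf A_i).
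$$
In the following conditions, all constants are positive and do not depend on $n$.

**(A1)** The observation times are noninformative: the conditional law of $Y_i(t)$ given $\mathbf V_i(t)$ is unchanged by the knowledge that $t$ is an observation time. For all $t$, all $\tau\in\Delta$ and all covariate values, the conditional density of $\epsilon_i(t,\tau)=Y_i(t)-\mathbf V_i(t)^\top\boldsymbol\gamma_0(\tau)$ lies between $\underline f$ and $\bar f$ on $[-x_0,x_0]$.

**(A2)** $\max_{j\le r+p}B_{jj}=O_p(1)$.

**(A3)** For all $\mathbf u\in\mathcal R$,
$$
E\int\{\mathbf V_i(t)^\top\mathbf u\}^2dN_i(t)\ge\Lambda_1\|\mathbf u\|^2,\qquad E\{(\mathbf u^\top\mathbf A_i\mathbf u)^{3/2}\}\le\Lambda_2\|\mathbf u\|^3 .
$$

With a bounded number of noninformative visits, these follow from the conditions of Zheng et al. (2015), written for longitudinal data.

- Their (C1) bounds the density at zero above and below and makes it Lipschitz there. This gives (A1).
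- Their (C2) normalizes the second moments of the covariates to one and keeps the sample second moments bounded. This gives (A2), and also (3.3) below. Uniformly bounded covariates satisfy (A2) as well.
- Their (C4) bounds the eigenvalues and the ratio of third to second moments on the true model. This gives (A3), because $(\mathbf u^\top\mathbf A_i\mathbf u)^{3/2}\le m_i^2\int|\mathbf V_i(t)^\top\mathbf u|^3dN_i(t)$.

For the same reason, (A3) follows from condition (C5+) of Ma et al. restricted to $\mathcal R$, with the supremum in its part (b) read as an infimum, as in Zheng et al. (2015). We make no separate smoothness assumption on $\boldsymbol\gamma_0(\cdot)$.

Theorem 1 gives the uniform rate together with the exclusion of the irrelevant covariates.

**Theorem 1.** *Suppose that (A1)–(A3) hold, that $d^3=o(n)$, and that*
$$
\sup_{j\le s,\ \tau\in\Delta}\lambda\omega_j(\tau)=O_p\big(\sqrt{n\log n}\big), \tag{3.1}
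$$
$$
\inf_{j>s,\ \tau\in\Delta}\frac{\lambda\omega_j(\tau)}{nb_n}\to\infty\quad\text{in probability}. \tag{3.2}
$$
*Then, for any choice of minimizers in (2.2),*
$$
\sup_{\tau\in\Delta}\|\hat{\boldsymbol\gamma}(\tau)-\boldsymbol\gamma_0(\tau)\|=O_p\Big(\sqrt{(r+s)\log n/n}\Big),
$$
*and $P\{\hat\beta_j(\tau)=0\text{ for all }j>s\text{ and }\tau\in\Delta\}\to1$.*

Corollary 1 is Theorem 1 of Ma et al. (2023), with (A1)–(A3) and the normalization (3.3) as its regularity conditions.

**Corollary 1.** *Suppose that (A1)–(A3) hold and that, for a constant $\sigma>0$,*
$$
E\int V_{ij}(t)^2dN_i(t)\ge\sigma^2\quad\text{for all }j>d. \tag{3.3}
$$
*Assume that $n/(d^3L^2)\to\infty$, that $d=o(n^{1/3})$, and that*
$$
\sup_{j>d,\ \mathbf 0\ne\boldsymbol\delta\in\mathcal R}\frac{E\int\{V_{ij}(t)\mathbf V_i(t)^\top\boldsymbol\delta\}^2dN_i(t)}{\|\boldsymbol\delta\|^2}=o\Big(\frac{L}{d\log n}\Big). \tag{3.4}
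$$
*If the penalty satisfies (3.1) and*
$$
\frac{\lambda}{\sqrt d\,L}\to\infty,\qquad\Big\{\inf_{j>s,\ \tau\in\Delta}\omega_j(\tau)\Big\}^{-1}\sqrt{\frac{n}{dL}}=O_p(1), \tag{3.5}
$$
*then both conclusions of Theorem 1 hold.*

The proof does not use $n/(d^3L^2)\to\infty$. It uses (3.4) only in the direction of the intercept, where (3.3) turns it into $d\log n=o(L)$. For bounded covariates satisfying (3.3), this is the entire content of (3.4), since its left side is then bounded by (A3). Thus, when irrelevant covariates are present, Corollary 1 concerns $p$ growing faster than every power of $n$. Theorem 1 has no such restriction.

## 4. Discussions

The proof is short because the stated hypotheses leave room for crude estimates. A grid of mesh $1/n$ in the true model has logarithmic size of order $d\log n=na_n^2$, so a single union bound already gives the required rate. The resulting error $a_n^2$ is at most $b_n^2$. Difference quotients of the loss over steps of length $b_n$ are therefore accurate enough to compare with the penalty.

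The term $d\log n$ in $b_n$ cannot be deleted from (3.2), and (3.3) cannot be deleted from Corollary 1. To see this, take $r=m_i=1$, $\Delta=\{1/2\}$ and $p=s+1$, with $s$ even and tending to infinity slowly. Let $\xi_1,\dots,\xi_s$ and the regression error be independent standard normal variables, let $\bar\xi$ be the mean of the $\xi_j$, and set
$$
Z_j=\xi_j-\bar\xi+s^{-1/2}\sum_{k\le s}(-1)^k\xi_k,\qquad\beta_{0j}=(-1)^j\qquad(j\le s),
$$
with $Z_p=\beta_{0p}=0$. Choose $\omega_p=\sqrt{n/(dL)}$, and choose $\lambda$ and the other weights so that $\lambda\omega_p=\frac12\sqrt{ns\log n}$ and $\lambda\omega_j=\sqrt{n\log n}$ for $j\le s$. Every hypothesis of Corollary 1 other than (3.3) holds.

The vector with $w_j=1/s-(-1)^j/\sqrt s$ for $j\le s$ and $w_p=-1$ sums to zero and satisfies $\mathbf Z^\top\mathbf w=0$. At any $\boldsymbol\gamma\in\Theta$ with $\|\boldsymbol\gamma-\boldsymbol\gamma_0\|<1$, a small step of $\boldsymbol\beta$ along $\mathbf w$ leaves the loss unchanged and lowers the penalty at a rate of at least $\frac12\sqrt{s\log n/n}$. Hence $\|\hat{\boldsymbol\gamma}-\boldsymbol\gamma_0\|\ge1$.

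The freedom to shift $\mathbf Z_i(t)$ is also needed. Suppose that $\mathbf Z_i(t)$ holds the unshifted log proportions and that $q=p-s\ge2$. Jensen's inequality gives $q^{-1}\sum_{j>s}Z_{ij}(t)^2\ge\log^2q$, whereas $L/(d\log n)\le1+\log q$ for large $n$. Then (3.4) fails at $\boldsymbol\delta=\mathbf e_1$. That hypothesis must therefore be understood for shifted logarithms, as in Section 2.1.

We have treated only the uniform rate and the exclusion of irrelevant covariates. The results of Ma et al. on the rate at a fixed level, weak convergence and tuning parameter selection are not reproved here.

## Supplementary Material

### S1. Technical lemmas

Throughout, (A1)–(A3) hold, $d^3=o(n)$, and $n$ is large. Define the convex function
$$
D_\tau(\boldsymbol\delta)=Q\{\boldsymbol\gamma_0(\tau)+\boldsymbol\delta;\tau\}-Q\{\boldsymbol\gamma_0(\tau);\tau\}.
$$
Integrating the derivative of $\rho_\tau$ gives $D_\tau(\boldsymbol\delta)=n^{-1}\sum_i\ell_i(\tau,\boldsymbol\delta)$, where
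$$
\ell_i(\tau,\boldsymbol\delta)=\int\int_0^{\mathbf V_i(t)^\top\boldsymbol\delta}\big[I\{\epsilon_i(t,\tau)\le x\}-\tau\big]\,dx\,dN_i(t). \tag{S.1}
$$
Write $\|\boldsymbol\delta\|_B=(\boldsymbol\delta^\top\mathbf B\boldsymbol\delta)^{1/2}$. By the Cauchy–Schwarz inequality,
$$
\ell_i(\tau,\boldsymbol\delta)^2\le\boldsymbol\delta^\top\mathbf A_i\boldsymbol\delta,\qquad\frac1n\sum_{i=1}^n\int|\mathbf V_i(t)^\top\boldsymbol\delta|\,dN_i(t)\le\|\boldsymbol\delta\|_B. \tag{S.2}
$$

**Lemma 1.** *There is a constant $C_1$ such that, with probability tending to one, $\|\mathbf u\|_B^2\le C_1\|\mathbf u\|^2$ for all $\mathbf u\in\mathcal R$.*

*Proof.* Let $\tilde{\mathbf A}_i$ be the matrix of the quadratic form $\mathbf A_i$ in an orthonormal basis of $\mathcal R$, and let $T_i$ be its trace. By (A3), the eigenvalues of $E\tilde{\mathbf A}_i$ are at most $\Lambda_2^{2/3}$, and Minkowski's inequality gives $ET_i^{3/2}\le\Lambda_2d^{3/2}$.

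Put $\mathbf M_i=\tilde{\mathbf A}_iI(T_i\le n)$. The Frobenius norm of a positive semidefinite matrix is at most its trace. Hence both
$$
P\Big(\max_iT_i>n\Big)\qquad\text{and}\qquad E\Big\|\frac1n\sum_i(\mathbf M_i-E\mathbf M_i)\Big\|_F^2
$$
are at most $n^{-1/2}ET_1^{3/2}\le\Lambda_2(d^3/n)^{1/2}\to0$. Since $E\mathbf M_i\preceq E\tilde{\mathbf A}_i$, we may take $C_1=2\Lambda_2^{2/3}+1$. $\square$

The next lemma bounds the mean, the increments and the fluctuations of the loss.

**Lemma 2.** *There are constants $c,C_2>0$ and $c_0\in(0,1]$ for which the following hold, with all quantile levels in $\Delta$.*

*(a) $ED_\tau(\boldsymbol\delta)\le C_2\|\boldsymbol\delta\|_B^2$ for all $\boldsymbol\delta$, and $ED_\tau(\mathbf u)\ge2c\|\mathbf u\|^2$ for $\mathbf u\in\mathcal R$ with $\|\mathbf u\|\le c_0$.*

*(b) If $|\tau-\tau'|\le1/n$, then*
$$
|D_\tau(\boldsymbol\delta)-D_{\tau'}(\boldsymbol\delta')|\le\|\boldsymbol\delta-\boldsymbol\delta'\|_B+n^{-1}\big(\|\boldsymbol\delta'\|_B+\|\mathbf e_1\|_B/\underline f\big).
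$$

*(c) Fix $\theta>0$ and a nonrandom finite set $\mathcal N$ of pairs $(\tau,\boldsymbol\delta)$. With probability at least $1-2/n$,*
$$
|D_\tau(\boldsymbol\delta)-ED_\tau(\boldsymbol\delta)|\le\theta\|\boldsymbol\delta\|_B^2+\frac{\log(n|\mathcal N|)}{n\theta}\qquad\text{for all }(\tau,\boldsymbol\delta)\in\mathcal N.
$$

*Proof.* Let $F$ be the conditional distribution function of $\epsilon_i(t,\tau)$. Then $F(0)=\tau$, and (A1) gives, with $C_2=\max(\bar f,1/x_0)$,
$$
\underline f\min(|x|,x_0)\le|F(x)-\tau|\le C_2|x|\qquad\text{for all }x. \tag{S.3}
$$

(a) With $v=\mathbf V_i(t)^\top\boldsymbol\delta$, the inner integral in (S.1) has conditional mean $\int_0^v\{F(x)-\tau\}dx$. Since $\min(|x|,x_0)\ge|x|-x^2/x_0$, this mean lies between $\underline f\{v^2/2-|v|^3/(3x_0)\}$ and $C_2v^2/2$. The upper bound follows.

For the lower bound, use $\int|\mathbf V_i(t)^\top\mathbf u|^3dN_i(t)\le(\mathbf u^\top\mathbf A_i\mathbf u)^{3/2}$ and (A3) to get
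$$
ED_\tau(\mathbf u)\ge\underline f\Big(\frac{\Lambda_1}{2}\|\mathbf u\|^2-\frac{\Lambda_2}{3x_0}\|\mathbf u\|^3\Big).
$$
Take $c=\underline f\Lambda_1/8$ and $c_0=\min\{1,3x_0\Lambda_1/(4\Lambda_2)\}$.

(b) The difference $x=\epsilon_i(t,\tau)-\epsilon_i(t,\tau')$ is the gap between the two conditional quantiles, so $F(x)=\tau'$. Once $1/n<\underline fx_0$, (S.3) gives $|x|\le1/(n\underline f)$. The two inner integrals in (S.1) therefore differ by at most
$$
|\mathbf V_i(t)^\top(\boldsymbol\delta-\boldsymbol\delta')|+|\mathbf V_i(t)^\top\boldsymbol\delta'|/n+1/(n\underline f).
$$
Now apply (S.2), noting that $\mathbf V_i(t)^\top\mathbf e_1=1$.

(c) We follow Bercu and Touati (2008, Lemmas 2.1 and B.1). Since $\cosh y\le e^{y^2/2}$,
$$
e^{y-y^2/2}\le2-e^{-y-y^2/2}\le1+y+y^2/2.
$$
Thus $Ee^{\xi-\xi^2/2}\le e^{E\xi+E\xi^2/2}$ for every square integrable $\xi$. Apply this to the independent variables $\xi_i=\pm\theta\ell_i(\tau,\boldsymbol\delta)$ and use (S.2):
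$$
E\exp\big[\pm n\theta\{D_\tau(\boldsymbol\delta)-ED_\tau(\boldsymbol\delta)\}-n\theta^2\|\boldsymbol\delta\|_B^2\big]\le1.
$$
Markov's inequality and a union bound complete the proof. $\square$

We can now prove the two bounds described in the Introduction. Let $\mathcal G$ be the convex hull of the vectors $\pm(\mathbf e_j-\mathbf e_{r+1})$, $r<j\le r+p$.

**Lemma 3.** *(a) There is a constant $C$ such that, with probability tending to one,*
$$
c\|\mathbf u\|^2-Ca_n^2\le D_\tau(\mathbf u)\le C(\|\mathbf u\|^2+a_n^2)
$$
*for all $\tau\in\Delta$ and all $\mathbf u\in\mathcal R$ with $\|\mathbf u\|\le c_0$.*

*(b) $\sup_{\tau\in\Delta,\ \mathbf g\in\mathcal G}D_\tau(b_n\mathbf g)=O_p(b_n^2)$.*

*Proof.* Form $\Delta_n$ by taking one point of $\Delta$ from each interval $((k-1)/n,k/n]$ that meets $\Delta$. Then $|\Delta_n|\le n$.

(a) Let $\mathcal U$ be a maximal $1/n$-separated subset of $\{\mathbf u\in\mathcal R:\|\mathbf u\|\le c_0\}$. Comparing volumes gives $|\mathcal U|\le(3n)^d$. Apply Lemma 2(c) with $\theta=c/C_1$ and $\mathcal N=\Delta_n\times\mathcal U$, for which $\log(n|\mathcal N|)\le4d\log n$. By Lemma 1, with probability tending to one,
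$$
|D_\tau(\mathbf u)-ED_\tau(\mathbf u)|\le c\|\mathbf u\|^2+4a_n^2/\theta\qquad\text{on }\mathcal N.
$$
Lemma 2(a) and Lemma 1 now give both inequalities on $\mathcal N$. Any other pair $(\tau,\mathbf u)$ is within $1/n$ of a grid point in each argument. By Lemmas 1 and 2(b), moving to that point changes $D_\tau(\mathbf u)$ and $\|\mathbf u\|^2$ by at most a constant times $1/n\le a_n^2$.

(b) Apply Lemma 2(c) with $\theta=1$ and
$$
\mathcal N=\Delta_n\times\{\pm b_n(\mathbf e_j-\mathbf e_{r+1}):r<j\le r+p\}.
$$
Here $\log(n|\mathcal N|)\le4L\le4nb_n^2$, and each of these vectors satisfies $\|\boldsymbol\delta\|_B^2\le4b_n^2\max_jB_{jj}$. By Lemma 2(a) and (A2), $\max_{\mathcal N}D_\tau(\boldsymbol\delta)=O_p(b_n^2)$. By Lemma 2(b), passing from $\Delta_n$ to $\Delta$ adds $O_p\{(b_n+1)/n\}=O_p(b_n^2)$. Convexity of $D_\tau$ extends the bound to the convex hull. $\square$

### S2. Proofs of the main results

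**Proof of Theorem 1.** Fix $\eta>0$. By Lemma 3 and (3.1), there is a constant $H\ge C$ such that, for large $n$, the following event has probability at least $1-\eta$: the inequalities of Lemma 3(a) hold, and
$$
D_\tau(b_n\mathbf g)\le Hb_n^2,\qquad\lambda\omega_j(\tau)/n\le H\sqrt{\log n/n}\qquad(\tau\in\Delta,\ \mathbf g\in\mathcal G,\ j\le s).
$$
Choose a constant $K>0$ with $cK^2>HK+H$. Since $a_n\to0$, we have $2Ka_n\le c_0$ for large $n$. By (3.2), with probability tending to one,
$$
\inf_{j>s,\ \tau\in\Delta}\lambda\omega_j(\tau)/n\ge(4K^2+6)Hb_n. \tag{S.4}
$$
We work on the intersection of these events. The rest of the argument is deterministic.

Fix any $\tau\in\Delta$ and write $D=D_\tau$. The error $\hat{\boldsymbol\delta}=\hat{\boldsymbol\gamma}(\tau)-\boldsymbol\gamma_0(\tau)$ minimizes over $\Theta$ the convex function
$$
G(\boldsymbol\delta)=D(\boldsymbol\delta)+\frac\lambda n\sum_{j=1}^p\omega_j(\tau)\big\{|\beta_{0j}(\tau)+\delta_{r+j}|-|\beta_{0j}(\tau)|\big\},
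$$
and $G(\mathbf 0)=0$. For $\boldsymbol\delta\in\Theta$, put
$$
\mathbf u(\boldsymbol\delta)=\boldsymbol\delta-\sum_{j>d}\delta_j(\mathbf e_j-\mathbf e_{r+1}),\qquad h(\boldsymbol\delta)=\sum_{j>d}|\delta_j|.
$$
The linear map $\mathbf u(\cdot)$ moves the irrelevant coefficients onto the first part of the composition, so it takes values in $\mathcal R$. This remains true when $s=0$, because those coefficients then sum to zero. Moreover, $\boldsymbol\delta=\mathbf u+h\mathbf g$ for some $\mathbf g\in\mathcal G$.

*Step 1: removing the irrelevant coefficients lowers $G$.* Suppose that $\|\mathbf u\|\le Ka_n$ and $h>0$. The slopes of a convex function increase along a line, and $\mathbf u-b_n\mathbf g/2$ is the midpoint of $2\mathbf u$ and $-b_n\mathbf g$. Therefore
$$
\frac{D(\mathbf u+h\mathbf g)-D(\mathbf u)}{h}\ \ge\ \frac{D(\mathbf u)-D(\mathbf u-b_n\mathbf g/2)}{b_n/2}\ \ge\ \frac{2D(\mathbf u)-D(2\mathbf u)-D(-b_n\mathbf g)}{b_n}. \tag{S.5}
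$$
On our event,
$$
D(\mathbf u)\ge-Ha_n^2,\qquad D(2\mathbf u)\le(4K^2+1)Ha_n^2,\qquad D(-b_n\mathbf g)\le Hb_n^2.
$$
As $a_n\le b_n$, the right side of (S.5) is at least $-(4K^2+4)Hb_n$.

In passing from $\mathbf u$ to $\boldsymbol\delta$, at most one relevant coefficient changes, and it changes by at most $h$. Its penalty thus falls by at most $Hb_nh$. By (S.4), the penalty on the irrelevant coefficients rises by at least $(4K^2+6)Hb_nh$. Adding the three contributions gives
$$
G(\boldsymbol\delta)\ge G\{\mathbf u(\boldsymbol\delta)\}+Hb_n\,h(\boldsymbol\delta)\qquad\text{whenever }\|\mathbf u(\boldsymbol\delta)\|\le Ka_n, \tag{S.6}
$$
which is trivially true when $h=0$ as well.

*Step 2: locating the minimizer.* If $\mathbf u\in\mathcal R$ and $\|\mathbf u\|=Ka_n$, then $\sum_j|u_j|\le\sqrt d\,Ka_n$, and Lemma 3(a) gives
$$
G(\mathbf u)\ge(cK^2-H-HK)a_n^2>0.
$$
By (S.6), $G(\boldsymbol\delta)>0$ whenever $\|\mathbf u(\boldsymbol\delta)\|=Ka_n$. On the other hand, $G\le0$ on the segment from $\mathbf 0$ to $\hat{\boldsymbol\delta}$, by convexity. Since $\mathbf u(\cdot)$ is linear, it follows that $\|\mathbf u(\hat{\boldsymbol\delta})\|<Ka_n$.

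Now (S.6) applies to $\hat{\boldsymbol\delta}$, and minimality forces $h(\hat{\boldsymbol\delta})=0$. Hence $\hat\beta_j(\tau)=0$ for all $j>s$, and $\|\hat{\boldsymbol\delta}\|=\|\mathbf u(\hat{\boldsymbol\delta})\|<Ka_n$.

Neither $K$ nor the event depends on $\tau$, and the event has probability at least $1-\eta-o(1)$. As $\eta$ was arbitrary, both conclusions follow. $\square$

**Proof of Corollary 1.** Only (3.2) has to be checked, and it is vacuous if $s=p$. Otherwise take $\boldsymbol\delta=\mathbf e_1$ in (3.4). Since $\mathbf V_i(t)^\top\mathbf e_1=1$, (3.3) gives $d\log n=o(L)$, so $nb_n\le\sqrt{2nL}$ for large $n$. By (3.5),
$$
\frac{\lambda\inf_{j>s,\tau\in\Delta}\omega_j(\tau)}{\sqrt{nL}}=\frac{\lambda}{\sqrt d\,L}\cdot\sqrt{\frac{dL}{n}}\inf_{j>s,\ \tau\in\Delta}\omega_j(\tau)\to\infty
$$
in probability. Theorem 1 therefore applies. $\square$
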